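# Conditional Limits on Teaching with Trusted Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackson and Tomkins [JT92] proved that an unbounded teacher with logarithmically many trusted bits can teach any exactly identifiable class to a polynomial-time learner. They asked whether PAC learnability, together with a polynomial-time minimally adequate teacher, implies polynomial-time teachability. We show that it does not, unless $NP\subseteq P/\mathrm{poly}$.

Our main result applies even to unbounded teachers. If polynomial-time super-bits (generators secure against nondeterministic circuits) exist, then one such class, of VC dimension one, requires $N^{\Omega(1)}$ trusted bits for representations of length $N$, whatever hypotheses the efficient learner uses. Under the same assumption, the number of trusted messages in the Jackson–Tomkins theorem cannot be reduced even by one. We also give a class of thresholds that an unbounded teacher can teach in their model if and only if $P^{NP}=P^{NP[\log]}$.

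## 1 INTRODUCTION

A learner that distrusts its teacher has two tasks. It must find the target concept, and it must become certain that it has found it. In the model of Goldman and Kearns [GK91], certainty comes from examples that exclude every other concept. Jackson and Tomkins [JT92] added time bounds and a short *trusted* message, which an adversary cannot alter.

Their most general positive result [JT92, Theorem 7] turns any exact identification algorithm into a teaching scheme. An unbounded teacher sends, as its trusted message, the largest number of equivalence queries the algorithm could make on the target. An algorithm that receives at most $q$ counterexamples thus yields a scheme with $q+1$ possible messages. We call this the *simulation theorem*.

There are two evident ways to try to improve it. One is to use fewer messages. When the learner is also unbounded, $O(N)$ messages suffice for representations of length $N$, however large $q$ may be. The other is to start from a PAC learner [Val84]. Jackson and Tomkins ask whether a PAC-learnable class with polynomial-time membership and equivalence oracles must be polynomial-time teachable.

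We rule out both improvements, assuming a polynomial-time super-bit in the sense of Rudich [Rud97]. For every efficiently computable $q$ up to a subexponential bound, we construct a PAC-learnable class of VC dimension one with polynomial-time oracles. It can be identified with $q$ counterexamples, and teaching it to a polynomial-time learner takes *exactly* $q+1$ messages. The teacher may be unbounded. So may the computation of the hypothesis: only the learner's decision to accept has to be efficient.

We then turn to worst-case assumptions. A class of thresholds answers the PAC question negatively unless $NP\subseteq P/\mathrm{poly}$, even if $N^{1-\epsilon}$ trusted bits are allowed. With logarithmically many trusted bits and hypotheses from the class, an unbounded teacher can teach these thresholds exactly when $P^{NP}=P^{NP[\log]}$. Finally, we show that such lower bounds need some complexity assumption.

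The closest earlier result is Blum's separation of PAC learning from mistake-bound learning under one-way functions [Blu90], which Bun extended to private PAC learning [Bun20]. Blum's class does not separate learning from teaching, since a single example teaches it [JT92]. Our main construction borrows his idea of a sequence that is easy to follow forward, but it needs a different analysis, because an unbounded teacher can hand the learner any secret key. Goldman and Mathias [GM96] obtain teaching from query learning without trusted bits, in a model whose adversary may add examples but may not remove them. Nondeterministic pseudorandomness has also been studied in connection with the hardness of PAC learning [TZ23, LRZ26]. Our classes are easy to PAC learn.

## 2 PRELIMINARIES

Instances are binary strings, and we identify a concept with its set of positive instances. A representation $r$ in a class $R$ denotes the concept $c_r$. A *sample* is a finite collection of labeled examples, and its length is the length of its encoding.

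**Definition 1** *A* scheme *for $R$ consists of functions $f$, $T$ and $L$. The trusted message $f(r)$ and the sample $T(r)$ have length polynomial in $|r|$, and $T(r)$ is consistent with $c_r$. Given a message and a sample, the learner $L$ either rejects, or accepts and outputs a hypothesis. For all $r\in R$ we require:*

1. *(Completeness.) $L(f(r),T(r))$ accepts, and its hypothesis denotes $c_r$.*
2. *(Soundness.) If $S$ is consistent with $c_r$ and $L(f(r),S)$ accepts, then its hypothesis denotes $c_r$.*

Following [JT92], $R$ is *teachable by an unbounded teacher* if it has a scheme in which $|f(r)|=O(\log|r|)$ and $L$ runs in polynomial time and outputs members of $R$. It is *polynomial-time teachable with trusted information* if $f$ and $T$ also run in polynomial time. Samples have polynomial length even for an unbounded teacher, since otherwise padding would give the learner unlimited time.

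A *polynomial-time minimally adequate teacher* consists of polynomial-time algorithms that, given the target's representation, answer membership and equivalence queries [Ang88]. We write $P^{NP[\log]}$ for polynomial time with $O(\log n)$ queries to an $NP$ oracle.

Both of our constructions have the following form.

**Definition 2** *Let $\preceq$ be a reflexive and transitive relation on a set $V$ of strings, with $V$ and $\preceq$ decidable in polynomial time. Suppose that comparable strings have equal length, and that for each $v$ any two members of*
$$c_v=\{x\in V:x\preceq v\}$$
*are comparable. The associated* forest class *has the representations $v\in V$, together with a representation $\bot$ of the empty concept.*

**Lemma 1** *Every forest class has VC dimension at most one, is PAC learnable in polynomial time with hypotheses from the class, and has a polynomial-time minimally adequate teacher.*

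**Proof:** If some concept contains both $x$ and $y$, they are comparable, say $x\preceq y$. Every concept containing $y$ then contains $x$. So no pair is shattered.

The PAC learner outputs a greatest positive example, or $\bot$ if there is none. Its error region is an upper segment of the target, and these segments are nested. If the target has probability at most $\epsilon$, there is nothing to prove. Otherwise let $U$ be the smallest upper segment of probability greater than $\epsilon$. Once an example falls in $U$, the error region is a proper subsegment of $U$ and so has probability at most $\epsilon$. The probability that $m$ examples all miss $U$ is at most $e^{-\epsilon m}$.

Membership queries are answered using $\preceq$. If $u\preceq v$ and $v\preceq u$, then $c_u=c_v$. Otherwise one of $u,v$ is a counterexample. Finally, $v$ distinguishes $c_v$ from the empty concept. □

## 3 LIMITS ON AN UNBOUNDED TEACHER

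### 3.1 A SEPARATING CLASS

Write $U_k$ for a uniformly random $k$-bit string.

**Definition 3** *A polynomial-time function $G$ taking $n$ bits to $\ell(n)>n$ bits is a* super-bit generator *if there is an $\epsilon>0$ such that, for all large $n$, every nondeterministic circuit $D$ of size at most $2^{n^\epsilon}$ satisfies*
$$\Pr[D(U_{\ell(n)})=1]-\Pr[D(G(U_n))=1]<2^{-n^\epsilon}.$$

The order of the two terms matters, since a nondeterministic circuit can recognize the range of $G$. Rudich [Rud97] introduced this notion and proposed a candidate based on subset sum. His definition permits non-uniform generators, whereas we require uniform ones. He showed that the usual iteration stretches a generator with $\ell(n)=n+1$ to any polynomial length (see also [TZ23]).

Throughout this section, fix a super-bit generator with $\ell(n)=4n$ and a corresponding rational $\epsilon\le1$. Put $\delta=\epsilon/2$, and split the output as
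$$G(s)=(G_0(s),G_1(s),G_2(s)),$$
where the parts have lengths $n$, $n$ and $2n$. Let $q=q(n)$ be a positive integer, computable in time polynomial in $n$, with $q\le2^{n^\delta}$ for all large $n$.

We use the tree of keys of Goldreich, Goldwasser and Micali [GGM86], traversed in preorder as in forward-secure encryption [CHK03]. Let $d=\lceil\log_2(q+1)\rceil$. Name the nodes of the complete binary tree of depth $d$ by binary strings, and let $a_1,\dots,a_q$ be the first $q$ nodes in preorder. The *frontier* of a node $a$ is
$$F(a)=\{a\}\cup\{b1: b0\text{ is a prefix of }a\}.$$
Here $a$ counts as a prefix of itself. For $t<q$, the set $F(a_{t+1})$ is obtained from $F(a_t)$ by deleting $a_t$ and adding its two children, if it has any.

A *state of order $n$* is a triple $v=(t,\kappa,z)$ consisting of

- a *time* $t\in\{1,\dots,q\}$,
- a *key* $\kappa(a)\in\{0,1\}^n$ for every $a\in F(a_t)$, and
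- a *tag* $z\in\{0,1\}^{2n}$.

All choices of keys and tag are allowed. Let $V_n$ be the set of these states. We encode each, together with $n$, by a unique string, using a common length $\Theta(nd)$.

For $t<q$, define a state $v^+$ at time $t+1$ as follows. Remove the key $s=\kappa(a_t)$. If $a_t$ has children, give them the keys $G_0(s)$ and $G_1(s)$. Keep the other keys, and replace the tag by $G_2(s)$. Note that $v^+$ does not depend on the tag of $v$.

The class $\mathcal F_q$ consists of $\bot$ and the states of all orders. The concept represented by a state is its orbit up to time $q$:
$$c_v=\{v,v^+,v^{++},\dots\}.$$

**Fact 2** *$\mathcal F_q$ is a forest class. A target in $V_n\cup\{\bot\}$ can be identified by equivalence queries with at most $q(n)$ counterexamples. There is a polynomial-time scheme that uses $q(n)+1$ messages on these targets.*

**Proof:** Set $x\preceq v$ when $x\in c_v$. The only condition of Definition 2 that needs checking is that this relation is decidable in polynomial time.

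Let $v=(t,\kappa,z)$. Every node at or after $a_t$ in preorder lies in the subtree of exactly one member of $F(a_t)$. Extend $\kappa$ to these nodes by
$$\kappa(a0)=G_0(\kappa(a)),\qquad \kappa(a1)=G_1(\kappa(a)).$$
By induction on $t'>t$, the member of $c_v$ at time $t'$ has the keys given by $\kappa$ on $F(a_{t'})$ and the tag $G_2(\kappa(a_{t'-1}))$. It can therefore be computed with $O(d^2)$ evaluations of $G$.

To identify the target, begin with $\bot$ and take each counterexample as the next hypothesis. Every hypothesis is contained in the target, so the counterexamples are positive and their times strictly decrease.

To teach a state $v$, send its time as the trusted message and $v$ as a positive example. The learner outputs a positive example having that time, and rejects if there is none. This is sound because an orbit has at most one state at each time. One further message denotes $\bot$. □

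### 3.2 COUNTING TRUSTED MESSAGES

The idea of the lower bound is that most states have no predecessor, so the learner must be willing to accept a state without being shown one. It cannot tell when a predecessor has been withheld. It must therefore accept misleading samples all along an orbit, and each step of the orbit uses up another message.

**Theorem 3** *Let $\mathcal F_q$ be built from a super-bit generator as above. Consider any scheme for $\mathcal F_q$ in which the learner's decision to accept is computable by polynomial-size circuits. Then, for all large $n$,*
$$|f(V_n\cup\{\bot\})|\ge q(n)+1.$$
*No computational restriction is placed on $f$, on $T$, or on the hypotheses.*

**Proof:** Let $M=f(V_n\cup\{\bot\})$, and suppose that $|M|\le q$ for some large $n$. Let $m=\mathrm{poly}(n)$ bound the lengths of the teacher's samples on $V_n\cup\{\bot\}$. Put $\eta=2^{1-n}$. Since $n$ is large, $q\eta\le1/2$, and the fixed sample $T(\bot)$ contains no state of order $n$.

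For a state $u\in V_n$, an *offer at $u$* is a pair $(j,S)$ with $j\in M$ and $|S|\le m$ such that

- (a) $L$ accepts $(j,S)$,
- (b) $S$ is consistent with $c_u$, and
- (c) no instance in $S$ is a state $x\ne u$ with $u\in c_x$.

Given $u$, $j$ and $S$, these conditions can be checked by a circuit of size polynomial in $n$. Define
$$J(u)=\{j\in M:\text{there is an offer }(j,S)\text{ at }u\}.$$

We need two observations. First, *every offer at $v^+$ is an offer at $v$*. Indeed, $c_v=c_{v^+}\cup\{v\}$, and $v$ does not occur in the sample by (c), so (b) is preserved. If $x\ne v$ and $v\in c_x$, then $x\ne v^+$ and $v^+\in c_x$, so (c) is preserved too. Hence $J(v^+)\subseteq J(v)$.

Second, *if the tag of $v$ is outside the range of $G_2$, then $f(v)\in J(v)$*. Such a state lies in no orbit but its own, so $(f(v),T(v))$ is an offer at $v$.

**Each step adds a message.** Fix a time $t<q$ and keys $\kappa$. The $2^{2n}$ states $v=(t,\kappa,z)$ have distinct concepts and a common successor $u$.

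For each $j\in J(u)$, at most one of these states has $f(v)=j$. To see this, fix an offer $(j,S)$ at $u$. The sample $S$ is consistent with all of their concepts. By soundness, the single hypothesis $L(j,S)$ denotes $c_v$ whenever $f(v)=j$.

Thus at most $q\le2^n$ tags give $f(v)\in J(u)$. At most $2^n$ tags lie in the range of $G_2$. For every other tag, $f(v)\in J(v)\setminus J(u)$. If $v_t$ is a uniformly random state at time $t$, it follows that
$$\mathbb E|J(v_t)|\ \ge\ \mathbb E|J(v_t^+)|+1-\eta\qquad(t<q).\tag{1}$$

The pair $(f(\bot),T(\bot))$ is an offer at every state of order $n$. Its hypothesis is empty, so soundness gives $f(v)\ne f(\bot)$ for every such state. With the second observation, this yields
$$\mathbb E|J(v_q)|\ \ge\ 2-\eta.\tag{2}$$

**Some step exposes the generator.** For $t<q$, set
$$\Delta_t=\mathbb E|J(v_{t+1})|-\mathbb E|J(v_t^+)|.$$
Summing (1) over $t$ and using (2) gives
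$$q\ \ge\ \mathbb E|J(v_1)|\ \ge\ q+1-q\eta-\sum_{t<q}\Delta_t.$$
Therefore $\sum_{t<q}\Delta_t\ge1/2$. For $q=1$ this is already a contradiction. Otherwise, some $t$ has $\Delta_t\ge1/(2q)$.

A random variable $X$ with values in $\{0,\dots,q\}$ satisfies $\mathbb EX=\sum_{k=1}^q\Pr[X\ge k]$. Hence for some $k$,
$$\Pr[\,|J(v_{t+1})|\ge k\,]-\Pr[\,|J(v_t^+)|\ge k\,]\ \ge\ \frac1{2q^2}.\tag{3}$$

**The distinguisher.** Let $\sigma$ assign keys to $F(a_t)\setminus\{a_t\}$, and let $y=(y_0,y_1,y_2)$ have $4n$ bits. Define $u(\sigma,y)$ to be the state at time $t+1$ that keeps the keys $\sigma$, gives the keys $y_0,y_1$ to the children of $a_t$ if there are any, and has tag $y_2$.

For uniform $\sigma$, the state $u(\sigma,U_{4n})$ is distributed as $v_{t+1}$, and $u(\sigma,G(U_n))$ is distributed as $v_t^+$. By averaging in (3), we can fix $\sigma$ so that the test
$$D(y)=1\iff|J(u(\sigma,y))|\ge k$$
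satisfies
$$\Pr[D(U_{4n})=1]-\Pr[D(G(U_n))=1]\ge\frac1{2q^2}.$$

This test has a nondeterministic circuit of size $q\cdot\mathrm{poly}(n)$. For each $j\in M$, the circuit guesses a sample and checks whether it forms an offer with $j$ at $u(\sigma,y)$. It accepts if at least $k$ checks succeed. Since $q\le2^{n^{\epsilon/2}}$, both its size and $2q^2$ are below $2^{n^\epsilon}$ for large $n$. This contradicts Definition 3. □

### 3.3 CONSEQUENCES FOR THE SIMULATION THEOREM

**Corollary 4** *If a super-bit generator exists, there is a PAC-learnable class of VC dimension one, with a polynomial-time minimally adequate teacher, that is not teachable by an unbounded teacher. For some $\gamma>0$, every scheme for it with a polynomial-time learner needs $\Omega(|r|^\gamma)$ trusted bits in the worst case, whatever hypotheses it uses.*

**Proof:** Take $q=2^{\lfloor n^\delta\rfloor}$. Lemma 1 and Fact 2 give the positive properties. States of order $n$ have length $\Theta(n^{1+\delta})$. By Theorem 3, some message has at least $\lfloor n^\delta\rfloor$ bits, so we may take $\gamma=\delta/(1+\delta)$. □

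**Corollary 5** *Suppose a super-bit generator exists, and let $q$ be a polynomial with positive integer values. Then $\mathcal F_q$ is exactly identifiable with $q(n)$ counterexamples, and for large $n$ the least number of messages that teach its targets $V_n\cup\{\bot\}$ to a polynomial-time learner is exactly $q(n)+1$. In particular, there is no constant $C$ such that $C\log_2|r|$ trusted bits suffice for all exactly identifiable classes.*

**Proof:** The first assertion combines Fact 2 and Theorem 3. For the second, take $C$ to be an integer and $q=n^{C+1}$. States have length $O(n\log n)$, so only $O((n\log n)^C)$ messages would be available. □

Theorem 3 also covers learners with private coins. Suppose the honest sample yields the right hypothesis with probability at least $3/4$, and every consistent sample yields a wrong one with probability at most $1/4$. Repeat the learner polynomially many times, accept if at least $70\%$ of the runs accept, and output the concept denoted most often.

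By the Chernoff bound and a union bound over targets in $V_n\cup\{\bot\}$ and samples of length at most $m$, we can fix the coins so that at least $70\%$ of the runs are right on each honest sample and at most $30\%$ are wrong on each consistent sample. The resulting learner is complete and sound on all inputs used in the proof, and its decision to accept has polynomial-size circuits.

## 4 TEACHING UNDER WORST-CASE ASSUMPTIONS

Let $\varphi$ be a Boolean circuit whose inputs are divided into two blocks. A *solution* of $\varphi$ is a triple $(\varphi,y,w)$ with $\varphi(y,w)=1$. Its *value* is $y$, read as a binary integer. We encode all solutions of $\varphi$ with a common length $\Theta(|\varphi|)$.

Put $x\preceq x'$ if $x$ and $x'$ are solutions of the same circuit and the value of $x$ is at most that of $x'$. Call the resulting forest class THR. By Lemma 1, it is PAC learnable and has a polynomial-time minimally adequate teacher.

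Two examples determine any nonempty concept of THR: a positive example of greatest value and, if there is one, a solution of the next larger value. The difficulties below are thus purely computational.

### 4.1 THRESHOLDS WITH A POLYNOMIAL-TIME TEACHER

The next proof extracts circuits from an algorithm that extends a partial list of witnesses. That idea is due to Krajíček, Pudlák and Takeuti [KPT91].

**Theorem 6** *Suppose $NP\not\subseteq P/\mathrm{poly}$, and let $0<\epsilon<1$. No scheme for THR has both $|f(r)|=O(|r|^{1-\epsilon})$ and a teacher $T$ computable by polynomial-size circuits. This holds for arbitrary $f$ and $L$.*

**Proof:** Suppose there is such a scheme. Given satisfiable formulas $\psi_1,\dots,\psi_t$, each encoded in $n$ bits, form the circuit
$$\varphi(y,w_1,\dots,w_t)=\bigwedge_{i=1}^t\bigl(y_i=0\ \vee\ \psi_i(w_i)\bigr).$$
For $y\in\{0,1\}^t$, let $r_y$ be the solution of value $y$ in which $w_i$ is the first satisfying assignment of $\psi_i$ if $y_i=1$, and is all zeros otherwise.

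We have $|r_y|\le t(n\log t)^{O(1)}$. Choose $t=n^C$ with $C$ large enough that, for large $n$, every $f(r_y)$ has at most $t-2$ bits. There are then fewer than $2^{t-1}$ messages.

If $y<y'$ and $f(r_y)=f(r_{y'})$, then $T(r_y)$ must contain a solution of $\varphi$ of value greater than $y$. Otherwise it would be consistent with both concepts, and completeness for $r_y$ would contradict soundness for $r_{y'}$. This applies to every $y$ except the largest one with each message, and hence to at least half of all $y$. A solution of greater value has a 1 in some position $i$ where $y_i=0$. It therefore contains a satisfying assignment of that $\psi_i$.

Now let $W$ be any nonempty set of satisfiable $n$-bit formulas. Draw $\psi_1,\dots,\psi_t$ independently and uniformly from $W$, and draw $y$ uniformly. For some fixed $i$, with probability at least $1/(2t)$, we have $y_i=0$ and $T(r_y)$ supplies a satisfying assignment of $\psi_i$. By averaging, fix $y$ with $y_i=0$, and all the other formulas, so as to preserve this probability.

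With the other formulas and their assignments wired in, $r_y$ can be computed from $\psi_i$ alone. We obtain a polynomial-size circuit that finds satisfying assignments for a $1/(2t)$ fraction of $W$.

Start with all satisfiable $n$-bit formulas and repeatedly remove those that have been solved. After $2tn$ rounds none remain. Running all the circuits and checking their answers decides SAT in polynomial size. □

### 4.2 THRESHOLDS WITH AN UNBOUNDED TEACHER

For an unbounded teacher we can say exactly what is required. We use Krentel's theorem [Kre88] that the following problem is $P^{NP}$-complete under polynomial-time many-one reductions: given a formula, decide whether it is satisfiable and its greatest satisfying assignment is odd. Both directions of the proof use the census technique (see [Hem89]): a verifier that knows how many statements in a list of $NP$ statements are true can check that it has been shown all the true ones.

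**Theorem 7** *THR is teachable by an unbounded teacher if and only if $P^{NP}=P^{NP[\log]}$.*

**Proof:** Suppose first that THR is teachable. Let $\varphi(y)$ be a formula, viewed as a circuit with an empty second block. One $NP$ query tests satisfiability, so assume that $\varphi$ is satisfiable.

Let $c^*$ be the set of all solutions of $\varphi$. Its only representation is the greatest solution $r^*$. Although we do not know $r^*$, we know its length, and we can test in polynomial time whether a sample is consistent with $c^*$.

Consider the polynomially many messages within the scheme's length bound for $|r^*|$. Call such a message $j$ *live* if there is a sample $S$, within the scheme's length bound and consistent with $c^*$, on which $L(j,S)$ outputs a solution of $\varphi$. The statement that at least $k$ messages are live is in $NP$. Binary search therefore finds the number $e$ of live messages with logarithmically many queries.

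Make one more query: are there $e$ distinct messages, each with a sample as above, such that the greatest value among the learner's outputs is odd? Any such list includes every live message. In particular it includes $f(r^*)$, which is live by completeness. By soundness the output for that message is $r^*$, and no other output can be greater. The query thus decides Krentel's problem, so $P^{NP}=P^{NP[\log]}$.

Conversely, assume this equality. Let $g(\varphi,\theta)$ be the solution with lexicographically greatest $(y,w)$ among those of value at most $\theta$, or $\bot$ if there is none. The bits of $g$ are computable in $P^{NP}$, and hence in $P^{NP[\log]}$. By listing the queries on all possible answer paths, we obtain a polynomial-time algorithm $A$ that writes down a list of SAT questions and computes $g(\varphi,\theta)$ from their answers.

Reserve one message for $\bot$. Let $c$ be a nonempty target whose circuit $\varphi$ has $k$-bit values, and let $c_\theta$ be the set of solutions of $\varphi$ of value at most $\theta$. The set
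$$I=\{\theta\in\{0,\dots,2^k-1\}:c_\theta=c\}$$
is a nonempty interval. Moreover,

- $\theta<\min I$ exactly when $c$ has a positive example of value greater than $\theta$;
- $\theta>\max I$ exactly when some solution of $\varphi$ of value at most $\theta$ is a negative example.

Run a fixed binary search until its probe lies in $I$. Let $p$ be the number of moves, $\theta^*$ the final probe, and $e$ the number of satisfiable questions on the list of $A$ for $(\varphi,\theta^*)$. The trusted message is $(p,e)$, which has logarithmic length.

The sample contains one positive example and an example justifying each move. It also contains satisfying assignments for the $e$ questions, packed into a string that is not a solution and is therefore labeled 0.

The learner reads $\varphi$ from a positive example and makes $p$ moves, requiring a justifying example for each. A sample consistent with $c$ can justify only correct moves, so the learner reaches $\theta^*$ or rejects. It then requires satisfying assignments for $e$ distinct questions on the list. If these are supplied, the remaining questions must be unsatisfiable. The learner completes the computation of $A$ and outputs $g(\varphi,\theta^*)$, which represents $c$. □

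### 4.3 THE NEED FOR ASSUMPTIONS

The following theorem applies the argument of [JT92, Theorem 7] to the halving algorithm [Lit88], with approximate counting in place of exact counting. Approximate counting was used for query learning in [BCG+96].

**Theorem 8** *Suppose that membership in $R$ and the relation $x\in c_r$ are decidable in polynomial time, and that all members of $c_r$ have length at most $p(|r|)$ for a polynomial $p$. Then $R$ has a scheme, with unbounded teacher and learner, that uses $O(N)$ messages of $O(\log N)$ bits on representations of length $N$. If $NP=coNP$, the learner can be made polynomial-time. If $NP\subseteq P/\mathrm{poly}$, the entire scheme can be computed by polynomial-size circuits.*

**Proof:** Fix $N$, and consider instances of length at most $p(N)$. Let $\#(S)$ be the number of representations of length $N$ consistent with $S$. Stockmeyer's approximate counting [Sto85] gives a function $B$, computable in polynomial time with a $\Sigma_2^p$ oracle, such that
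$$\#(S)\le B(S)\le\tfrac32\#(S).$$

Call a sequence of examples *shrinking* if adding each example multiplies $B$ by at most $3/4$. Let $k(r)$ be the greatest length of a shrinking sequence consistent with $c_r$. Along such a sequence $B$ stays at least 1, so $k(r)=O(N)$.

Suppose that $r$ and $r'$ have length $N$, that $k(r)=k(r')=k$, and that both are consistent with a shrinking sequence $S$ of length $k$. Then $c_r=c_{r'}$. For if they differed on an instance, one of its two labels would leave at most $\#(S)/2$ representations. That example would extend $S$ to a longer shrinking sequence consistent with $c_r$ or with $c_{r'}$.

Let $f(r)=(N,k(r))$, and let $T(r)$ be the first longest shrinking sequence consistent with $c_r$. On message $(N,k)$, the learner checks that its sample can be ordered as a shrinking sequence of length $k$. It outputs the first consistent $r'$ of length $N$ with $k(r')=k$, and rejects if there is none. The preceding paragraph proves completeness and soundness.

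All three functions are computable in time polynomial in $N$ with an oracle in the polynomial hierarchy. If $NP\subseteq P/\mathrm{poly}$, they therefore have polynomial-size circuits.

If $NP=coNP$, the statement that this learner outputs $r'$ on $((N,k),S)$ has a polynomial-size certificate. The teacher packs $S$, $r'$ and the certificate into one additional instance, longer than both $N$ and $p(N)$, and labels it 0. A polynomial-time learner checks that $S$ is contained in its sample, verifies the certificate, and outputs $r'$. □

## 5 DISCUSSION

Table 1 compares the three lower bounds. Each concerns a PAC-learnable class of VC dimension one with a polynomial-time minimally adequate teacher.

Table 1: Trusted Bits for Representations of Length $N$

| Class | What must be efficient | Hypotheses | Assumption | Insufficient |
|---|---|---|---|---|
| THR | choosing the examples | arbitrary | $NP\not\subseteq P/\mathrm{poly}$ | $O(N^{1-\epsilon})$ bits |
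| THR | the learner | from the class | $P^{NP}\ne P^{NP[\log]}$ | $O(\log N)$ bits |
| $\mathcal F_q$, as in Corollary 4 | the decision to accept | arbitrary | super-bits | $o(N^\gamma)$ bits |

The restriction on hypotheses in the second row is essential. A learner allowed to output $(\varphi,\theta^*)$ could stop after the binary search in Theorem 7, with no complexity assumption.

The third row has no such remedy. In $\mathcal F_q$, the first state of the target is both a positive example and a complete representation, so the teacher can reveal the answer at once. What the learner cannot verify is that no earlier state has been withheld. A PAC learner can ignore that possibility, because states earlier than all of its examples are likely to have small total probability. A learner that must be exactly right cannot ignore it, and Theorem 3 shows that no choice of trusted information uses fewer messages than announcing the starting time.

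## 6 CONCLUSIONS AND FURTHER RESEARCH

If super-bit generators exist, the simulation theorem of Jackson and Tomkins uses the least possible number of messages, and its hypothesis cannot be weakened to PAC learnability with efficient oracles. For polynomial-time teachers, their PAC question has a negative answer if $NP\not\subseteq P/\mathrm{poly}$. By Theorem 8, that assumption is also necessary when teacher and learner are circuits and the class is of the kind considered there.

For unbounded teachers and arbitrary hypotheses, a gap remains between the necessary assumption $NP\ne coNP$ and the sufficient assumption of super-bits. Rudich's weaker demi-bit conjecture is a natural candidate for narrowing it. It would also be interesting to raise the exponent in Corollary 4 toward one, and to find a commonly studied PAC-learnable class with the same behavior.
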